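\documentclass[11pt, leqno]{article}
\usepackage{amsmath, amsthm, amssymb, fullpage}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\D{\mathcal{D}}
\def\N{\mathcal{N}}
\def\vol{\operatorname{vol}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{A Max-Weight Network Whose Distribution-Free\\ Delay Stability Region Has Noncomputable Volume}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study single-hop networks with IID arrivals under Max-Weight scheduling. The distribution-free delay stability region of a queue is the set of arrival rate vectors at which its expected steady-state delay is finite, whatever the distributions of the heavy-tailed and light-tailed arrivals. Markakis, Modiano, and Tsitsiklis found an explicit threshold for delay stability in a 3-queue system, and asked for a method that applies to every network. We show that no algorithm can determine the region even to a prescribed accuracy.

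We construct a network, with a single heavy-tailed queue, whose region is cut out by an inequality $a(\lambda)\le a^*$ on an open set of rate vectors. Here $a$ is an explicit rational function and $a^*$ is a noncomputable number. It follows that the volume of the region is noncomputable, and that every sound test for delay stability misses an open part of it. The instability side uses tail indices close to one. We also show that (i) in every network, the region agrees up to a null set with one defined by fluid trajectories with jumps; and (ii) a queue can be delay stable under IID traffic on a whole ball of rates, yet fail the robust criterion of Sharifnassab and Tsitsiklis at every point of that ball.
\end{abstract}

\section{Introduction}

This paper concerns single-hop queueing networks that are scheduled by the Max-Weight policy and carry a mix of heavy-tailed (infinite variance) and light-tailed traffic. Such a network is stable whenever its arrival rate vector lies in the interior of an explicit polytope \cite{TE92,MMT11}. A finer question is whether a given queue is \textbf{delay stable}, meaning that its expected steady-state delay is finite.

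Markakis, Modiano, and Tsitsiklis \cite{MMT12} answered this question for a system of three queues, the first of which is heavy-tailed. Queue 2 is delay unstable if $\lambda_2>(1+\lambda_1-\lambda_3)/2$. It is delay stable under the opposite strict inequality, provided that the heavy-tailed arrivals have some finite moment of order above one and the other arrivals have exponential tails. The threshold involves the rates alone. Those authors asked for a systematic way of finding such regions in an arbitrary network.

We show that there is none, even if one is content with an approximation. The distinction matters. Undecidability at specially tuned rates would leave room for a criterion that is correct away from a boundary, which is all that one usually asks of a stability criterion. Our result excludes such a criterion.

Several general tools for delay stability are known. In \cite{MMT18}, instability is deduced from the fluid trajectory that follows one large arrival, and stability from piecewise linear Lyapunov functions. The closest work to ours is by Sharifnassab and Tsitsiklis \cite{ST21}. They showed that several coordinated large arrivals may be needed to cause instability, and introduced fluid trajectories with jumps. With these they characterized \emph{robust} delay stability, in which the tail exponents are given and the rates may vary in time near a nominal value. Their theorem does not say how far the robust notion is from delay stability at constant rates.

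Undecidability entered queueing theory through the work of Gamarnik \cite{G02} and of Gamarnik and Katz \cite{GK09,GK10}. It concerns the ordinary stability of constrained random walks, priority networks, and Skorokhod problems with exactly specified parameters. A noncomputable threshold has also been found for the capacity of Gaussian relay networks \cite{W26}. In the other direction, for several classes of hybrid systems, reachability is decidable when it is insensitive to small time-varying disturbances \cite{AB01}.

This last fact indicates the main difficulty. We need an arbitrarily long computation to be exact for all rates in an open set, although every queue that stores data then drifts at an unknown speed. We exploit the fact that the drifts are constant in time. The network runs several copies of one linear computation, and in a certain convex combination of the copies the unwanted drifts cancel exactly. The network does not need to know this combination.

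Our contributions are the following.
\begin{enumerate}
\item[(i)] For every network, we identify the distribution-free delay stability region up to a null set (Theorem 1).
\item[(ii)] We show that the infimum of any computable list of rationals in $[0,1]$ is the threshold for this region on an open set of rates, in a network with one heavy-tailed queue (Theorem 2). Above the threshold, instability occurs for tail indices close enough to one.
\item[(iii)] We deduce that the region can have noncomputable volume, and that no sound and mechanically checkable family of Lyapunov certificates covers its interior (Corollaries 1 and 2).
\item[(iv)] We show that, for some network and tail exponent, robust delay stability and delay stability under IID traffic differ on an open set of rates (Theorem 3).
\end{enumerate}

Section 2 gives the model and states the results. Section 3 relates delay stability to fluid trajectories, and Section 4 builds the network. Sections 5 and 6 determine where it is delay unstable and delay stable. Section 7 derives the consequences, and Section 8 discusses limitations and open questions.

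\section{Model and Definitions}

We write $|x|$ for the Euclidean norm, $\|x\|_1$ for the $\ell_1$ norm, $[x]^+=\max\{x,0\}$, and $e_i$ for the $i$th unit vector.

\subsection{The network and the Max-Weight policy}

We use the model of \cite{MMT11,MMT12}. There are $d$ queues and a set $\mathcal S\subset\{0,1\}^d$ of schedules, closed under replacing ones by zeros. In slot $t$ the policy chooses $S(t)\in\arg\max_{S\in\mathcal S}S\cdot Q(t)$, breaking ties uniformly at random, and
\[
Q_i(t+1)=Q_i(t)+A_i(t)-S_i(t)\,1_{\{Q_i(t)>0\}}.
\]
The arrivals $A_i(t)$ are nonnegative integers, independent over $i$ and $t$, and identically distributed over $t$, with means $\lambda_i$. The \textbf{stability region} $\Lambda$ is the interior of the convex hull of $\mathcal S$.

\begin{lemma}[{\cite[Lemmas 1 and 2]{MMT11}}]
If $\lambda\in\Lambda$, then $Q(t)$ converges in distribution to a vector $Q$ whose law does not depend on $Q(0)$. Under First Come, First Served, the expected steady-state delay at queue $i$ is finite if and only if $\E[Q_i]<\infty$.
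\end{lemma}

Moreover, $\P(Q=0)>0$. Indeed, $\lambda_i<1$ for all $i$, so a slot has no arrivals with positive probability, and without arrivals the network empties.

\subsection{The delay stability region}

A network comes with a nonempty set $H$ of heavy-tailed queues and a queue of interest $m\notin H$. The arrival distributions are \textbf{admissible} if $A_i(0)$ has finite variance for $i\notin H$, while for $i\in H$ it has infinite variance and a finite moment of some order greater than one.

\begin{definition}
The (distribution-free) \textbf{delay stability region} $\D$ is the set of $\lambda\in\Lambda$ such that $\E[Q_m]<\infty$ for all admissible arrival distributions with mean $\lambda$.
\end{definition}

Our results and proofs are unchanged if the light-tailed arrivals are required to have exponential tails, as in \cite[Proposition 3]{MMT12}. We say that $A_i$ has \textbf{tail index} $\alpha$ if $\P(A_i(0)>x)$ is regularly varying with index $-\alpha$.

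\subsection{Fluid trajectories}

Let $W(q)=\max_{S\in\mathcal S}S\cdot q$ for $q\ge0$, and $W(q)=\infty$ otherwise. A \textbf{fluid trajectory} at rate $\lambda\ge0$ is an absolutely continuous solution of $\dot q\in\lambda-\partial W(q)$. It exists and is unique for each initial state \cite{B73}. The fluid solutions of \cite{STG20,ST21} satisfy this inclusion, so the definitions agree. In particular, $\lambda-\dot q$ lies in the convex hull of $\mathcal S$, and speeds are bounded. Trajectories are preserved by the scaling $q(t)\mapsto Bq(t/B)$. By the monotonicity of $\partial W$, trajectories at rates $\lambda$ and $\lambda'$ satisfy
\begin{equation}\label{nonexp}
|q(t)-q'(t)|\le|q(0)-q'(0)|+t\,|\lambda-\lambda'|.
\end{equation}

\begin{lemma}[{\cite[Theorem 2]{STG20}}]
There is a constant $C$, depending only on the network, such that for every arrival sequence and every fluid trajectory at rate $\lambda$ with $q(0)=Q(0)$,
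\[
|Q(t)-q(t)|\le C\Big(1+|\lambda|+\max_{k<t}\Big|\sum_{\tau=0}^k(A(\tau)-\lambda)\Big|\Big).
\]
\end{lemma}

Following \cite{ST21}, a \textbf{jumping trajectory} starts at zero and follows the fluid dynamics, except for finitely many upward jumps of coordinates in $H$. We call $\lambda$ \textbf{safe} if $q_m\equiv0$ on every jumping trajectory at rate $\lambda$. Let $\Sigma$ be the set of safe vectors in $\Lambda$.

\subsection{Main results}

\begin{theorem}
In every network, $\D\subset\Sigma$ and $\Sigma\setminus\D$ has Lebesgue measure zero. There is an algorithm that lists rational open balls whose union meets $\Lambda$ exactly in $\Lambda\setminus\Sigma$.
\end{theorem}

Thus one can compute outer approximations that converge to $\D$ in measure. The next theorem implies that there need not be a computable bound on their error.

\begin{theorem}
Take any program that lists rationals in $[0,1]$, and let $a^*$ be the infimum of its list, with $a^*=1$ if the list is empty. From the program one can compute a network with exactly one heavy-tailed queue, an open set $U\subset\Lambda$ defined by polynomial inequalities over $\mathbb Q$, and a rational function $a:U\to(0,1)$ over $\mathbb Q$, such that the following hold for every $\lambda\in U$.
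\begin{enumerate}
\item[(a)] If $a(\lambda)>a^*$, there is $\alpha_0(\lambda)>1$ such that queue $m$ is delay unstable whenever the heavy-tailed arrivals have a tail index in $[1,\alpha_0(\lambda))$.
\item[(b)] If $a(\lambda)\le a^*$, queue $m$ is delay stable whenever the arrivals at all queues other than the heavy-tailed one have finite variance.
\end{enumerate}
In particular, $\D\cap U=\{\lambda\in U:a(\lambda)\le a^*\}$. One can also compute an affine map $s\mapsto\lambda(s)$ over $\mathbb Q$, from $(0,1)$ into $U$, with $a(\lambda(s))=s$.
\end{theorem}

The set $U$ is open in $\R^d$, so the rates of all queues may be perturbed independently.

\begin{corollary}
There is a fixed network with one heavy-tailed queue such that:
\begin{enumerate}
\item[(a)] The volume of $\D$ is a noncomputable real number. Hence no algorithm, given $\epsilon>0$, outputs a finite union of rational boxes whose symmetric difference with $\D$ has volume at most $\epsilon$.
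\item[(b)] Suppose that an algorithm takes rational rate vectors as input and accepts only members of $\D$. It need not halt on the inputs that it does not accept. Then there is a nonempty open subset of $\D$ in which it accepts no input.
\end{enumerate}
\end{corollary}

Part (b) applies, for example, to any sound search for piecewise linear or piecewise quadratic Lyapunov functions with mechanically checkable drift conditions.

\begin{corollary}
No algorithm solves the following problem: given a network with one heavy-tailed queue, and a rational ball in $\Lambda$ that is promised to be either contained in $\D$ or disjoint from $\D$, tell which.
\end{corollary}

For the last result, consider a network with one heavy-tailed queue. In the terminology of \cite{ST21}, give that queue tail exponent $\gamma>0$ (moments cease to be finite at order $1+\gamma$), and give the others tail exponent $\infty$. Queue $m$ is \textbf{robustly delay stable} at $\lambda$ if, starting from the empty state, $\sup_t\E[Q_m(t)]<\infty$ for all independent arrivals with these exponents whose time-varying means stay close enough to $\lambda$. By \cite[Theorem 5.1]{ST21}, this is equivalent to the following condition.
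\begin{quote}
RJF$(\gamma)$: for some $\epsilon>0$, we have $q_m\equiv0$ on every jumping trajectory with at most $1/\gamma$ jumps whose rate is piecewise constant and within $\epsilon$ of $\lambda$.
\end{quote}

\begin{theorem}
There exist a network with one heavy-tailed queue, an exponent $\gamma>0$, and an open ball contained in $\D$, such that queue $m$ is not robustly delay stable at any point of the ball.
\end{theorem}

\section{Fluid Trajectories and Delay Stability}

The first proposition is a standard argument with several large jumps; compare \cite{MMT18,CBRZ19,ST21}.

\begin{proposition}
Let $\lambda\in\Lambda$, and suppose that a jumping trajectory at rate $\lambda$, with $s\ge1$ jumps, has $q_m(T)>0$. If all queues in $H$ have tail index $\alpha\in[1,1+1/s)$, then queue $m$ is delay unstable.
\end{proposition}

\begin{proof}
Let jump $l$ have size $\beta_l$ and occur at queue $i_l$ at time $t_l$. By \eqref{nonexp} and the bound on speeds, changing the times and sizes of the jumps by at most $\epsilon$ changes the later trajectory by $O(\epsilon)$. We may therefore assume that $t_1<\dots<t_s<T$.

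Fix a small $\epsilon>0$ and let $B$ be large. Select slots $\tau_l\in[Bt_l,B(t_l+\epsilon)]$. Consider the event that
\begin{itemize}
\item $A_{i_l}(\tau_l)\in[B\beta_l,B(\beta_l+\epsilon)]$ for every $l$; and
\item with these $s$ entries omitted, all partial sums of $A(\tau)-\lambda$ up to slot $BT$ have norm at most $\epsilon B$.
\end{itemize}
The two requirements are independent. The first has probability $B^{-s\alpha+o(1)}$. The probability of the second tends to one, uniformly in the selected slots, by the law of large numbers. Different selections give disjoint events, because no unselected arrival exceeds $2\epsilon B+1$. Their union therefore has probability at least $B^{-s(\alpha-1)-o(1)}$.

Suppose that $Q(0)=0$ and that one of these events occurs. Applying Lemma 2 and \eqref{nonexp} between consecutive selected slots gives $|Q(\lfloor BT\rfloor)-Bq(T)|\le C'\epsilon B$ for large $B$, with $C'$ independent of $\epsilon$. Choose $\epsilon$ so that $C'\epsilon<q_m(T)/2$, and start the network in steady state. Then
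\[
\E[Q_m]\ge\tfrac12Bq_m(T)\,\P(Q=0)\,B^{-s(\alpha-1)-o(1)},
\]
and the right-hand side tends to infinity.
\end{proof}

For the converse, we couple the network to a fluid trajectory that receives the same large arrivals. These then cancel in the difference of the two processes, so a quadratic Lyapunov function can be used. The idea is related to the Lyapunov functions built from reachable sets in \cite{ST21}. Put $e_H=\sum_{i\in H}e_i$.

\begin{proposition}
Let $\lambda\in\Lambda$, and suppose that $\lambda'=\lambda-\sigma(e_H-e_m)$ is nonnegative and safe for some $\sigma>0$. If the arrivals outside $H$ have finite variance, then queue $m$ is delay stable.
\end{proposition}

\begin{proof}
For $i\in H$, choose a real $c_i\ge0$ with $\E[\min\{A_i(0),c_i\}]=\lambda_i-\sigma$, and set $A_i''(t)=[A_i(t)-c_i]^+$. Set $A_i''(t)=0$ for $i\notin H$. Let $Q(0)=0$. Let $q$ start at zero, follow the fluid dynamics at rate $\lambda'$, and jump by $A''(t)$ at time $t+1$. Since $\lambda'$ is safe, $q_m\equiv0$.

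Let $\bar S(t)$ be the vector of actual departures in slot $t$. It is a schedule of maximum weight, so $\bar S(t)\in\partial W(Q(t))$. Write $\mu(s)=\lambda'-\dot q(s)\in\partial W(q(s))$ and $D(t)=Q(t)-q(t)$. Then
\[
D(t+1)-D(t)=\big(A(t)-A''(t)-\lambda'\big)-\int_t^{t+1}\big(\bar S(t)-\mu(s)\big)\,ds.
\]
The first term is independent of $D(t)$, has finite variance, and has mean $-\sigma e_m$. The integrand is bounded. Monotonicity gives $(\bar S(t)-\mu(s))\cdot(Q(t)-q(s))\ge0$, and $|q(s)-q(t)|$ is bounded for $s\in[t,t+1)$. Hence, for a constant $C$,
\[
\E|D(t+1)|^2\le\E|D(t)|^2-2\sigma\,\E[Q_m(t)]+C.
\]
Summing over $t$ shows that $\liminf_t\E[Q_m(t)]\le C/(2\sigma)$. By Lemma 1 and Fatou's lemma, $\E[Q_m]\le C/(2\sigma)$.
\end{proof}

\begin{proof}[Proof of Theorem 1]
For rational rates, jump times, jump sizes, and $T$, the value $q_m(T)$ can be computed to any accuracy, using the implicit Euler scheme and its explicit error bound \cite{B73}. Whenever we find $q_m(T)>c$ for a positive rational $c$, we list the ball of radius $c/T$ around the rate used. By \eqref{nonexp}, no nonnegative vector in that ball is safe. By continuity in the data, every unsafe vector in $\Lambda$ lies in a listed ball. This proves the last assertion, and shows that $\Sigma$ is relatively closed in $\Lambda$.

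Proposition 1 gives $\D\subset\Sigma$. By Proposition 2, $\Sigma\setminus\D$ is contained in the Borel set
\[
\Sigma\setminus\bigcup_{\sigma>0}\big(\Sigma+\sigma(e_H-e_m)\big).
\]
This set meets each line parallel to $e_H-e_m$ at most once, so it is null by Fubini's theorem.
\end{proof}

\section{Construction of the Network}

Fix a program and its number $a^*$, as in Theorem 2. We first encode $a^*$ in products of positive definite matrices, and then in products of orthogonal projections indexed by walks on a path. Next we define a convex function whose gradient flow applies these projections, with the heavy-tailed arrivals choosing the walk. Finally, we realize this flow as the fluid model of a network. Every choice below is effective.

\subsection{Products of positive definite matrices}

We use the Davis--Putnam--Robinson--Matiyasevich theorem \cite{M93} in the following form. From a program listing a subset of $\mathbb Z^2$, one can compute an integer polynomial $\Pi(z)$ such that $(z_1,z_2)$ is listed if and only if $\Pi(z)=0$ for some integer values of the remaining variables. Encoding Diophantine equations in matrix products is a known technique; see, e.g., \cite{BHHKP08}. We need the matrices to be positive definite.

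\begin{lemma}
One can compute rational symmetric positive definite matrices $M_1,\dots,M_p$ and rational vectors $c,c_1,c_2$, with $c\cdot c_1=c\cdot c_2=0$, such that for $a\in(0,1)$,
\[
a>a^*\quad\Longleftrightarrow\quad c\cdot M(c_1+ac_2)>0\ \text{ for some finite product $M$ of the $M_i$.}
\]
\end{lemma}

\begin{proof}
Take $\Pi$ for the set of pairs with $z_2\ge1$ and $z_1/z_2$ on the list. Put
\[
\Theta_a(z)=az_2-z_1-(z_1^2+z_2^2)\,\Pi(z)^2.
\]
If $z$ is an integer vector with $\Pi(z)\ne0$, then $\Theta_a(z)\le0$. So $\Theta_a$ is positive at some integer vector if and only if $a>a^*$. Also, $\Theta_a(0)=0$.

The matrices
\[
g_1=\begin{pmatrix}1&1\\1&2\end{pmatrix},\qquad g_2=\begin{pmatrix}1&-1\\-1&2\end{pmatrix}
\]
and their inverses are positive definite with integer entries, and
\[
(g_1g_2g_1^{-1}g_2^{-1})^2=\begin{pmatrix}1&0\\12&1\end{pmatrix}.
\]
Hence every integer is the sum of the lower left entries of twelve elements of the group that they generate.

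Form block diagonal matrices with twelve $2\times2$ blocks for each variable $z_i$. The generators have one of $g_1^{\pm1},g_2^{\pm1}$ in one block and the identity elsewhere. For a product $G$ of generators, let $z_i(G)$ be the sum of the lower left entries of the corresponding twelve blocks. Then $z(G)$ ranges over all integer vectors, and $z(I)=0$.

The function $\Theta_a(z(G))$ is a polynomial in the entries of $G$, with coefficients affine in $a$. A monomial of degree $k$ is an entry of $G^{\otimes k}$. Taking a direct sum over the monomials gives $\Theta_a(z(G))=c\cdot M(G)(c_1+ac_2)$, where $M(G)$ is a direct sum of tensor powers of $G$. The map $G\mapsto M(G)$ is multiplicative and preserves positive definiteness. Let the $M_i$ be the images of the generators.
\end{proof}

\subsection{Walks on a path of subspaces}

Suppose that we are given subspaces $L_0=\{0\},L_1,\dots,L_n$ of $\R^N$, with orthogonal projections $P_k$, and a vector $u$ spanning $L_n$. A \textbf{walk} is a sequence $k_0,\dots,k_l=n$ in $\{1,\dots,n\}$ whose consecutive terms differ by one. Its \textbf{covector} is $P_{k_0}P_{k_1}\cdots P_{k_l}u$. Let $\N_k\subset L_k$ be the closure of the set of normalized covectors of walks starting at $k$, and let $\N_0=\emptyset$.

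Given an index $r$, call a walk \textbf{regular} if it starts at $1$, never returns to $1$, and goes directly to $n$ once it has reached $r$.

\begin{lemma}
One can compute rational subspaces and a rational vector $u$ as above, an index $r$ with $1<r<n$, and rational orthonormal vectors $v_1,v_2$, with the following properties. Write $\mathcal E=\{v_1,v_2\}^\perp$.
\begin{enumerate}
\item[(i)] $L_2,\dots,L_n\subset\mathcal E$. The covectors $\nu_k$ of the walks $(k,k+1,\dots,n)$, for $r\le k\le n$, span $\mathcal E$, and $\sum_{k=r}^n\tau_k^*\nu_k=0$ for some positive rationals $\tau_k^*$.
\item[(ii)] All covectors are nonzero, and $\N_n=\{u/|u|\}$. If $|k-k'|=1$ and $k'\ge1$, there is a nonzero rational vector $e_{k,k'}\in L_k^\perp$ such that, for every $\nu\in\N_{k'}$, a positive multiple of $(I-P_k)\nu$ lies within $|e_{k,k'}|/4$ of $e_{k,k'}$.
\item[(iii)] If $a\in(0,1)$ and $a\le a^*$, then $\nu\cdot(v_1+av_2)\le0$ for every covector $\nu$.
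\item[(iv)] If $a^*<a<1$, then $\nu\cdot(v_1+av_2)>0$ for the covector of some regular walk. In addition, some regular walk has its covector in $\mathcal E$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Step 1: matrices on the edges of a path.}
Rescale the $M_i$ by positive rationals so that each $M_i-M_{i+1}$ is positive definite, where $M_{p+1}=0$. Every rational positive definite matrix equals $X^TX$ for a rational, possibly rectangular, $X$. This follows from the $LDL^T$ factorization and the four-square theorem. Write $M_i-M_{i+1}=X_i^TX_i$.

Put $r=p+3$. We attach spaces to the vertices $1,\dots,r-1$, in the manner of a Naimark dilation. Vertices $1$ and $2$ carry the space on which the $M_i$ act. Vertex $2+i$ carries the direct sum of the codomains of $X_i,\dots,X_p$. The map $C_k$ from vertex $k$ to vertex $k+1$ is the identity for $k=1$, is $x\mapsto(X_1x,\dots,X_px)$ for $k=2$, and deletes the first summand for $3\le k\le r-2$. A backward step applies the transpose. Choose a rational $c'$ with $X_p^Tc'=c$.

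An excursion from vertex $2$ to the left applies the identity. An excursion to the right, whose furthest vertex is $2+i$, applies $\sum_{j\ge i}X_j^TX_j=M_i$, however it zigzags. A passage from $2$ to $r-1$ that does not return to $2$ applies $X_p$. Now transport $c_1+ac_2$ from vertex $1$ to vertex $r-1$ by any sequence of steps, and take the inner product with $c'$. The result is
\begin{equation}\label{value}
c\cdot M(c_1+ac_2)
\end{equation}
for a product $M$ of the $M_i$. Every product, including the empty one, arises without a return to vertex $1$.

Rescale so that $\|C_2\|\le1$, $|c'|\le1/8$, and $|c_1|+|c_2|\le1$, using a common factor for $c_1$ and $c_2$. This multiplies the values \eqref{value} by positive numbers.

\medskip\textbf{Step 2: from matrices to projections.}
Add one scalar coordinate to the space at each of the vertices $1,\dots,r-1$. Attach $\R^2$ to the index $0$ and $\R$ to the vertex $r$. Define
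\[
\hat C_0(s_1,s_2)=(0,\,s_1c_1+s_2c_2),\qquad \hat C_k=1\oplus C_k\quad(1\le k\le r-2),\qquad \hat C_{r-1}(s,x)=s+c'\cdot x.
\]
The symmetric block tridiagonal matrix with identity diagonal blocks and subdiagonal blocks $\hat C_k/3$ is positive definite, since $\|\hat C_k/3\|<1/2$. Factor it over $\mathbb Q$ as $T^TT$, with block columns $T_0,\dots,T_r$. Each $T_k$ is an isometry into a common space $\R^N$. We have $T_{k+1}^TT_k=\hat C_k/3$, and nonadjacent blocks have orthogonal ranges.

Let $v_1,v_2$ be the columns of $T_0$, and let $L_k$ be the range of $T_k$ for $1\le k\le r$. In the coordinates given by the $T_k$, projecting onto an adjacent range applies $\hat C_k/3$ or its transpose.

The space $L_r$ is spanned by $u_r=T_r1\in\mathcal E$. Choose further rational vectors $u_{r+1},\dots,u_n=u$ in $\mathcal E$ so that consecutive vectors, starting with $u_r$, form nonzero acute angles, and the list contains a basis of $\mathcal E$ and its negative. This is possible because $\dim\mathcal E\ge2$. Let $L_k=\R u_k$ for $k>r$. Each $\nu_k$ is a positive multiple of $u_k$, which gives (i).

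\medskip\textbf{Step 3: the covectors.}
Induction on the length of a walk shows the following. A covector at $k\ge r$ is a positive multiple of $u_k$. A covector at $k<r$ is a positive multiple of $T_k(1,x)$ with $|x|\le1/8$. The induction uses $\|C_k\|\le1$, $|c'|\le1/8$, and $1+c'\cdot x>0$.

For $k'\ge r$, take $e_{k,k'}=(I-P_k)u_{k'}$, which is nonzero. For $k'<r$, take $e_{k,k'}=(I-P_k)T_{k'}(1,0)$, which has norm at least $1/2$. This proves (ii).

Covectors at $k\ge2$ are orthogonal to $v_1$ and $v_2$. For a walk starting at $1$, apply its projections in order to $v_1+av_2$. The added scalar coordinate is zero until the first visit to $r$. At that visit, the vector is a positive multiple of \eqref{value} times $u_r$. The covector of the rest of the walk is a positive multiple of $u_r$. So $\nu\cdot(v_1+av_2)$ has the sign of \eqref{value}. Lemma 3 now gives (iii) and (iv); the last assertion of (iv) comes from $M=I$.
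\end{proof}

We record a consequence of the definitions and of (ii). For adjacent $k,k'$ and $\nu\in\N_{k'}$,
\begin{equation}\label{closed}
|P_k\nu|<1,\qquad\text{and}\qquad P_k\nu=0\ \text{ or }\ P_k\nu/|P_k\nu|\in\N_k.
\end{equation}

\subsection{Asymmetric restoring forces}

We will use $J=N-1$ copies $Y_1,\dots,Y_J$ of a vector in $\R^N$. A projection is carried out by pushing all copies towards $L_k$. An interrupted projection affects different copies differently. The following functions make this harmless.

For adjacent $k,k'$ with $k'\ge1$, write $e=e_{k,k'}$. Choose a finite rational set $F_{k,k'}\subset L_k^\perp$, within distance $|e|/2$ of $e$, whose convex hull contains the closed ball in $L_k^\perp$ of radius $|e|/4$ around $e$. Let $F_{1,0}$ be any rational basis of $L_1^\perp$. With $K=32J\max_{k,k'}|F_{k,k'}|$, define
\[
G_{k,k'}(z)=\sum_{f\in F_{k,k'}}\max\{Kf\cdot z,\,-f\cdot z\},\qquad z\in\R^N.
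\]
This function is convex and positively homogeneous. Its subgradients lie in $L_k^\perp$, and it is at least a positive constant times $|(I-P_k)z|$.

\begin{lemma}
Let $\theta_j\ge1/(2J)$ with $\sum_j\theta_j=1$, and put $Z=\sum_j\theta_jY_j$. Let $\nu\in\N_{k'}$ and $g_j\in\partial G_{k,k'}(Y_j)$. If $\nu\cdot(I-P_k)Z>0$, then $\sum_j\theta_j\,\nu\cdot g_j\ge0$.
\end{lemma}

\begin{proof}
Let $\hat\nu$ be the positive multiple of $(I-P_k)\nu$ given by Lemma 4(ii). It is a convex combination of elements of $F=F_{k,k'}$, and $|e|^2/8\le f\cdot\hat\nu\le2|e|^2$ for all $f\in F$. Since $\hat\nu\cdot Z>0$, we have $f\cdot Y_j>0$ for some $f$ and $j$. The coefficient of this $f$ in $g_j$ is $K$, and all other coefficients are at least $-1$. Therefore
\[
\sum_j\theta_j\,\hat\nu\cdot g_j\ge\frac{K|e|^2}{16J}-2|F|\,|e|^2\ge0.
\]
Since $g_j\in L_k^\perp$, the same sign holds with $\nu$ in place of $\hat\nu$.
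\end{proof}

\subsection{The reduced dynamics}

The reduced state is $x=(h,b,y,R,Y)$, where $Y=(Y_1,\dots,Y_J)$. It lies in the cone $\mathcal X$ defined by $h,b,y,R\ge0$. The coordinate $h$ is the heavy-tailed queue, and $y$ will give the queue of interest. The coordinate $R$ sets the scale. When $R>0$, the \textbf{position} $\xi=b/R-4$ selects a vertex of the path, with vertex $k$ located at $\xi=2k$.

Put $G_{2k}=G_{k,k+1}$ and $G_{2k-1}=G_{k,k-1}$, and define
\begin{align*}
\Psi_i&=\sum_{l=1}^i\big(b-(l+4)R\big)+\sum_{j}G_i(Y_j),\qquad 0\le i\le2n-1,\\
\Psi_{2n}&=\Psi_{2n-1}+\big(b-(2n+4)R\big)+\sum_j[u\cdot Y_j-y]^+.
\end{align*}
We say that $\Psi_{2k-1}$ and $\Psi_{2k}$ belong to vertex $k$; only $\Psi_0$ belongs to vertex $0$. A function $\Psi_i$ is \textbf{active} if it attains $\max_l\Psi_l$. Let
\begin{equation}\label{phi}
\Phi(x)=[h-b]^+-\frac h4+\max\Big\{\frac b2-\rho R,\ R+\|Y\|_1\Big\}+\eta\Big(\max_i\Psi_i+\big(J-\tfrac12\big)y\Big).
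\end{equation}

We choose positive rationals $\rho,\eta,\epsilon,\delta$ in this order, each sufficiently small in terms of everything before it. Only finitely many computable conditions are imposed. One of them is
\begin{equation}\label{rho}
40\rho\sum_k\tau_k^*<\min_k\tau_k^*.
\end{equation}
Constants in $O(\cdot)$ depend only on the objects fixed before $\rho$.

The first two terms of \eqref{phi} sum to at least $(|h-b|-b)/4$. The next is at least $3b/8+(1-3\rho)R/4+\|Y\|_1/4$. Also $\Psi_0\ge0$. So, for small $\delta$,
\begin{equation}\label{positive}
\Phi(x)>\delta|x|,\qquad x\in\mathcal X\setminus\{0\}.
\end{equation}

Let $w=(w_h,w_b,w_y,w_R,w_1,\dots,w_J)$ be a drift vector with $|w|<\delta$. A \textbf{reduced trajectory} starts at zero and solves $\dot x\in w-\partial\Phi(x)-N_{\mathcal X}(x)$, except for finitely many upward jumps of $h$. Here $N_{\mathcal X}$ is the normal cone. Again solutions exist, are unique, and are nonexpansive \cite{B73}.

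At almost every time, the subgradient gives a weight $\chi\in[0,1]$ to $h-b$, a weight $\psi\in[0,1]$ to $R+\|Y\|_1$, and weights $\phi_i\ge0$, summing to one, to the active $\Psi_i$. Thus
\begin{equation}\label{ode}
\begin{aligned}
\dot h&=\tfrac14-\chi+w_h,\qquad \dot b=\chi-\tfrac12(1-\psi)+O(\eta),\qquad \dot R=\rho(1-\psi)-\psi+O(\eta),\\
\dot Y_j&=w_j-\psi\zeta_j-\eta\sum_i\phi_ig_{ij}-\eta\phi_{2n}s_ju,\qquad
\dot y=w_y+\eta\Big(\phi_{2n}\sum_js_j-J+\tfrac12\Big).
\end{aligned}
\end{equation}
Here $\zeta_j$ is a subgradient of $\|\cdot\|_1$ at $Y_j$, and $g_{ij}\in\partial G_i(Y_j)$, with $G_{2n}=G_{2n-1}$. The number $s_j\in[0,1]$ is $1$ if $u\cdot Y_j>y$ and $0$ if $u\cdot Y_j<y$. When one of $h,b,y,R$ is zero, a nonnegative term is added to its equation, and its derivative is zero at almost all such times. The weights $\phi_i$ are the same for all copies.

Define the \textbf{core} of vertex $k$ by $|\xi-2k|\le1/2$. For $k=0$ we drop the lower bound on $\xi$, and for $k=n$ the upper bound.

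\begin{lemma}
Every reduced trajectory has the following properties.
\begin{enumerate}
\item[(i)] $|Y|\le\epsilon R$ and $R(t)\le2\rho t$.
\item[(ii)] If $b>3R$, then $\psi=0$. If $R>0$ and $\Psi_i$ is active, then $\xi\ge i-1/4$ (unless $i=0$) and $\xi\le i+5/4$ (unless $i=2n$).
\item[(iii)] While $R>0$ and only functions belonging to vertex $k$ are active, each $|(I-P_k)Y_j|$ is nonincreasing. If $\xi$ is in the core of $k$, then $Y_j\in L_k$ for all $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The bound on $R$ follows from \eqref{ode}. We have $g_{ij}\cdot Y_j\ge0$ and $s_ju\cdot Y_j\ge0$. So $\frac{d}{dt}|Y|\le\delta-\psi$ when $Y\ne0$. At such times,
\[
\frac{d}{dt}\big(\epsilon R-|Y|\big)\ge\frac{\epsilon\rho}2-\delta+\big(1-\epsilon(1+\rho)\big)\psi>0.
\]
Hence $\epsilon R-|Y|$ cannot become negative.

(ii) The first claim follows from (i). Also by (i), the part of each $\Psi_i$ that involves $Y$ and $y$ lies in $[0,R/4]$. Therefore
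\begin{equation}\label{gap}
\big|\Psi_i-\Psi_{i-1}-R(\xi-i)\big|\le R/4,
\end{equation}
which gives the second claim.

(iii) Suppose that only functions belonging to $k$ are active. If $k\ge1$, then $\psi=0$ by (ii). If $k=0$, the term $-\psi\zeta_j$ can only reduce $|Y_j|$. The term in $u$ occurs only for $k=n$, and lies in $L_n$. Thus $|(I-P_k)Y_j|$, while positive, decreases at rate at least $c\eta$, for a constant $c>0$ fixed before $\rho$.

Now let $\xi(t)$ be in the core of $k$. The speeds of $b$ and $R$ are at most $2$. So there is $c'>0$, depending only on $n$, such that throughout $[t-c'R(t),t]$ we have $R(t)/2\le R\le2R(t)$ and $\xi$ is at distance less than $1/4$ from the core. By (ii), only functions belonging to $k$ are active on this interval. At its start, $|(I-P_k)Y_j|\le2\epsilon R(t)$. This quantity has vanished by time $t$, provided that $2\epsilon<cc'\eta$.
\end{proof}

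\subsection{Schedules and arrival rates}

\begin{lemma}
One can compute a network with one heavy-tailed queue, a rational vector $\lambda^0$, and a rational linear isometry $E$ from the reduced space into $\R^d$, with the following property. If $|\lambda-\lambda^0|<\delta$, then $\lambda\in\Lambda$, and the jumping trajectories at rate $\lambda$ are exactly the paths $Ex$, where $x$ is a reduced trajectory with drift $w=E^T(\lambda-\lambda^0)$. On such a path, $q_m$ is a fixed positive multiple of $y$.
\end{lemma}

\begin{proof}
Apply to $(R,Y)$ a rational reflection that maps the $R$-axis to a rational unit vector with positive entries. In the new coordinates, the nonnegative orthant is contained in $\mathcal X$. For small $\epsilon$, it contains every point of $\mathcal X$ with $|Y|\le\epsilon R$. We use these coordinates in this proof.

Write $\Phi(x)=\max_{g\in\mathcal G}g\cdot x$ for a finite rational set $\mathcal G$. The coefficient $g_h$ is always $-1/4$ or $3/4$. Choose an even integer $\kappa$ such that $\kappa g_i\in\mathbb Z$ and $|g_i|\le\kappa/4$ for every $g\in\mathcal G$ and every coordinate $i\ne h$.

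Represent $h$ by one heavy-tailed queue, with $\lambda^0_h=1/4$. Represent each other coordinate $i$ by a group of $\kappa^2$ queues, each with nominal rate $1/2$. The map $E$ keeps $h$ and puts $x_i/\kappa$ in each queue of group $i$. Let $m$ be any queue in the group of $y$. A set of queues is a schedule if, for some $g\in\mathcal G$, it contains at most $g_h+1/4$ heavy-tailed queues and at most $\kappa^2/2+\kappa g_i$ queues of each group $i$.

These group quotas lie between $1$ and $\kappa^2-1$. For any such quota $l$, the $l$ largest entries of a zero-sum vector $z\in\R^{\kappa^2}$ add up to at least $\min\{\max_iz_i,-\min_iz_i\}\ge|z|/(2\kappa^2)$, by concavity in $l$. Hence, for $q\ge0$,
\[
W(q)-\lambda^0\cdot q\ge\Phi(E^Tq)+\frac{|q-EE^Tq|}{2\kappa^2},
\]
with equality if $q$ is in the range of $E$. Take $\delta<1/(2\kappa^2)$. Then
\begin{equation}\label{embed}
W(q)-\lambda\cdot q\ge\Phi(E^Tq)-w\cdot E^Tq,\qquad q\ge0,
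\end{equation}
again with equality on the range of $E$. By \eqref{positive}, $\lambda\cdot q<W(q)$ for every nonzero $q\ge0$. Since $\lambda$ is positive, $\lambda\in\Lambda$.

If $Ex\ge0$ and $g\in\partial\Phi(x)+N_{\mathcal X}(x)$, then \eqref{embed} and the subgradient inequality give $E(w-g)\in\lambda-\partial W(Ex)$. By Lemma 6(i), $Ex\ge0$ along every reduced trajectory. So $Ex$ is a jumping trajectory. Since a jumping trajectory is determined by its jumps, all of them arise in this way.
\end{proof}

We can now define $U$ and $a$. Recall that $\dim\mathcal E=J-1$. Let $U$ be the set of $\lambda$ with $|\lambda-\lambda^0|<\delta$ such that:
\begin{itemize}
\item the projections of $w_1,\dots,w_J$ on $\mathcal E$ are affinely independent;
\item the barycentric coordinates $\theta_j$ of the origin, with respect to these projections, exceed $1/(2J)$;
\item the vector $\bar w=\sum_j\theta_jw_j$ satisfies $0<\bar w\cdot v_2<\bar w\cdot v_1$.
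\end{itemize}
These are open conditions, and the $\theta_j$ are rational functions of $\lambda$. Put $a(\lambda)=(\bar w\cdot v_2)/(\bar w\cdot v_1)$. The component of $\bar w$ in $\mathcal E$ is zero, so
\begin{equation}\label{cancel}
\bar w\ \text{ is a positive multiple of }\ v_1+a(\lambda)v_2,\qquad\text{for every }\lambda\in U.
\end{equation}
This is the exact cancellation described in the Introduction.

Finally, take rational vertices $z_1,\dots,z_J$ of a simplex in $\mathcal E$ with $\sum_jz_j=0$. For a small rational $\delta'>0$, set $w_j=\delta'(v_1+sv_2+z_j)$ and let the other components of $w$ be zero. Then $\lambda(s)=\lambda^0+Ew$ belongs to $U$ and satisfies $a(\lambda(s))=s$, for all $s\in(0,1)$.

\section{Delay Instability Region}

\begin{proposition}
If $\lambda\in U$ and $a(\lambda)>a^*$, then $\lambda$ is not safe.
\end{proposition}

Together with Proposition 1, this proves Theorem 2(a).

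The idea is as follows. Large arrivals raise the position, and without them it falls, so they can steer the network along any walk. The queue of interest grows if, at the end of the walk, $u\cdot Y_j>0$ for \emph{all} copies. A suitable walk makes the $\theta$-average of these numbers positive, although it may be tiny compared with the accumulated drifts. By choosing how long to wait at the vertices $r,\dots,n$, we make all the numbers equal to their average. This cancellation of unknown constant drifts resembles a spin echo \cite{H50}.

\begin{proof}
\textbf{Step 1: steering.}
We alternate between two regimes. In an \emph{ascent}, $h>b$, so $\chi=1$. The other coordinates then evolve independently of $h$, and $h-b$ decreases at rate at least one. Starting from $h=b$, one jump of the right size produces an ascent of any prescribed length, ending with $h=b$. In a \emph{descent}, we start with $h=b$ and make no jump. By \eqref{ode}, any difference between $h$ and $b$ is driven to zero, so $h=b$ persists.

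Begin with an ascent of unit length. At its end, $b\ge1/4$ and $0<R\le2\rho$, so $\xi>0$. Descend until $\xi=0$. By Lemma 6(iii), $Y=0$ at that time.

From now on we keep $0\le\xi\le2n+1$, so $\psi=0$ and $\rho/2\le\dot R\le2\rho$. We have $\dot b=1/2+O(\eta)$ in an ascent and $\dot b=-1/8+O(\eta)$ in a descent, while $Y$ and $y$ have speed $O(\eta)$. Consequently, $R\dot\xi$ and the derivatives of all differences $\Psi_i-\Psi_{i-1}$ are
\begin{equation}\label{transversal}
\text{at least }1/4\text{ in an ascent},\qquad\text{at most }-1/16\text{ in a descent}.
\end{equation}

We change regime only inside cores. Between the cores of $k$ and $k+1$, only $\Psi_{2k}$ and $\Psi_{2k+1}$ can be active. By \eqref{transversal}, they are equal at a single instant of each passage. These instants divide time into \emph{visits} to vertices. During a visit to $k$, only functions belonging to $k$ are active. We end the visit to $n$ at the instant $t^*$ at which $\Psi_{2n}=\Psi_{2n-1}$.

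Take a regular walk $k_0=1,\dots,k_l=n$ whose covector has positive inner product with $\bar w$. It exists by Lemma 4(iv) and \eqref{cancel}. Steer the position from vertex $0$ along this walk, through the core of each vertex visited, until the visit to $r$ begins. We keep this part of the trajectory fixed.

\medskip\textbf{Step 2: prescribing the remaining durations.}
Suppose that a visit to $k\ge r$ begins at time $t$, during an ascent. If the ascent continues, the position rises by at most $5/2$ before the visit ends. By \eqref{transversal} and Lemma 6(i), the duration $\tau$ then satisfies $\tau\le20\rho(t+\tau)$, and so $\tau\le40\rho t$.

Alternatively, we can alternate regimes to hold $\xi$ in $[2k-1/2,\,2k-1/3]$ until any chosen time $s$, and then ascend. This takes finitely many jumps, because each crossing of that interval takes a time bounded away from zero. The end of the visit depends continuously on $s$, by \eqref{transversal} and the continuous dependence of an ascent on its initial state. It tends to infinity with $s$. Hence every duration $\tau\ge40\rho t$ can be achieved.

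Let $\beta_r,\dots,\beta_n$ be any real numbers. By \eqref{rho}, for all sufficiently large $B$ we can give the visits to $r,\dots,n$ the durations $\tau_k=B\tau_k^*+\beta_k$. By Lemma 4(i), the vector $\Gamma'=\sum_{k\ge r}\tau_k\nu_k=\sum_{k\ge r}\beta_k\nu_k$ can therefore be any element of $\mathcal E$.

\medskip\textbf{Step 3: cancelling the drifts.}
During a visit to $k\ge1$, Eq.~\eqref{ode} gives $P_k\dot Y_j=P_kw_j$. At the end of every visit, including the initial one to vertex $0$, Lemma 6(iii) gives $Y_j\in L_k$. So a visit of duration $\tau$ maps $Y_j$ to $P_k(Y_j+\tau w_j)$.

Let $\tau^{(i)}$ be the duration of the visit to $k_i$, and let $\nu^{(i)}$ be the covector of $(k_i,\dots,k_l)$. Then
\[
u\cdot Y_j(t^*)=\sum_i\tau^{(i)}\nu^{(i)}\cdot w_j=(\Gamma+\Gamma')\cdot w_j,
\]
where $\Gamma$ is the sum of $\tau^{(i)}\nu^{(i)}$ over the fixed visits before $r$. The walk visits vertex $1$ only once, and covectors at other vertices are orthogonal to $\bar w$. Therefore
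\[
o:=\Gamma\cdot\bar w=\tau^{(0)}\nu^{(0)}\cdot\bar w>0.
\]
By affine independence, the map $\Gamma'\mapsto(\Gamma'\cdot w_j)_j$ takes $\mathcal E$ onto the space of vectors with $\theta$-average zero. The vector $(o-\Gamma\cdot w_j)_j$ lies in that space. We can thus choose the durations so that
\begin{equation}\label{focus}
u\cdot Y_j(t^*)=o\qquad\text{for every }j.
\end{equation}

\medskip\textbf{Step 4: growth of the queue of interest.}
If $y(t^*)>0$, we are done. Otherwise, continue the last ascent beyond $t^*$. For a short time, $\Psi_{2n}$ alone is active and $u\cdot Y_j>y$ for all $j$. Then \eqref{ode} gives $\dot y=\eta/2+w_y>0$. By Lemma 7, $\lambda$ is not safe.
\end{proof}

\section{Delay Stability Region}

\begin{proposition}
If $\lambda\in U$ and $a(\lambda)\le a^*$, then $\lambda$ is safe.
\end{proposition}

Now the jumps are arbitrary. They may hold the position between two vertices, so that two projections are applied partially and the copies evolve nonlinearly. We therefore follow only the average $Z=\sum_j\theta_jY_j$. Our Lyapunov function is the largest inner product of $Z$ with a normalized covector of a nearby vertex. The drift cannot increase it, by \eqref{cancel}, and neither can a partial projection, by Lemma 5.

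\begin{proof}
Fix a reduced trajectory. By Lemma 4(iii) and \eqref{cancel},
\begin{equation}\label{drift}
\nu\cdot\bar w\le0\qquad\text{for all }\nu\in\N_1\cup\dots\cup\N_n.
\end{equation}
Let $V_k=\max\big(\{0\}\cup\{\nu\cdot Z:\nu\in\N_k\}\big)$. When $R>0$, define
\[
V=\begin{cases}V_0,&\xi\le0,\\ \max\{V_k,V_{k+1}\},&2k\le\xi\le2k+2,\quad0\le k<n,\\ V_n,&\xi\ge2n.\end{cases}
\]
In the core of $k$ we have $Z\in L_k$, by Lemma 6(iii). There $\nu\cdot Z=(P_k\nu)\cdot Z$, so \eqref{closed} gives $V_{k\pm1}\le V_k$ and $V=V_k$. It follows that $V$ is well defined, and locally Lipschitz in time while $R>0$.

We claim that $\dot V\le0$ at almost every time at which $R>0$ and $V>0$. At almost every such time, $\dot V=\nu\cdot\dot Z$ for any $\nu$ that attains the maximum in a local formula for $V$. Also $\xi>0$, so $\psi=0$. The following two cases cover all positions.

\medskip\textbf{Case 1: $\xi$ is in the interior of the core of $k$.}
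Here $V=V_k$ locally, and we take a maximizer $\nu\in\N_k$. Only functions belonging to $k$ are active, so the corresponding $g_{ij}$ in \eqref{ode} are orthogonal to $\nu$. The term in $u$ is present only if $k=n$, in which case $\nu=u/|u|$ and its contribution is nonpositive. Hence $\dot V\le\nu\cdot\bar w\le0$.

\medskip\textbf{Case 2: $2k+1/4<\xi<2k+7/4$, with $0\le k<n$.}
Only $\Psi_{2k}$ and $\Psi_{2k+1}$ can be active. Write $\{k,k+1\}=\{k',k''\}$, where the maximizer $\nu$ lies in $\N_{k'}$. The subgradients of $G_{k',k''}$ are orthogonal to $\nu$. For the other function, $G_{k'',k'}$, Eq.~\eqref{closed} gives
\[
\nu\cdot(I-P_{k''})Z=V-(P_{k''}\nu)\cdot Z\ge\big(1-|P_{k''}\nu|\big)V>0.
\]
Its weight $\phi_i$ is common to all copies, so Lemma 5 shows that its contribution to $\nu\cdot\dot Z$ is nonpositive. With \eqref{drift}, this gives $\dot V\le0$.

\medskip
Consider a maximal time interval on which $R>0$. At its left endpoint $R=0$, and $V\le|Z|\le\epsilon R$ throughout. By the claim, $V\equiv0$ on the interval. This argument allows the position to oscillate infinitely often near the endpoint.

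Finally, consider a time at which $y>0$ and $\phi_{2n}>0$. If $R=0$, then $Y=0$. If $R>0$, the position is in the core of $n$, so $V=0$ gives $u\cdot Z\le0$. In both cases some copy has $u\cdot Y_j\le0<y$, and hence $s_j=0$. Thus $\phi_{2n}\sum_js_j\le J-1$ whenever $y>0$, and \eqref{ode} gives $\dot y\le\delta-\eta/2<0$. So $y\equiv0$, and $\lambda$ is safe by Lemma 7.
\end{proof}

\begin{proof}[Proof of Theorem 2(b)]
For small $\sigma>0$, the vector $\lambda'=\lambda-\sigma(e_H-e_m)$ lies in $U$. It has the same drifts $w_1,\dots,w_J$ as $\lambda$, so $a(\lambda')=a(\lambda)\le a^*$. It is safe by Proposition 4, and Proposition 2 applies.
\end{proof}

\section{Consequences}

\begin{proof}[Proof of Corollary 1]
Let $a^*=1-\sum_i4^{-i}$, where the sum is over the indices $i\ge1$ of halting Turing machines. This number lies in $(0,1)$, is the infimum of a computable list of rationals, and is not computable. Hence it is not the supremum of any computable list of rationals. Take the network given by Theorem 2.

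For (b), run the algorithm in parallel on all rational points of $U$, and list $0$ together with the values of $a$ at the accepted points. The supremum $s$ of this list is at most $a^*$, and therefore strictly less than $a^*$. The set $\{\lambda\in U:s<a(\lambda)<a^*\}$ is open, nonempty, and contained in $\D$. It contains no accepted input.

For (a), fix a closed rational box $\mathcal B\subset U$ with $\lambda(a^*)$ in its interior. Put $\varphi(s)=\vol\{\lambda\in\mathcal B:a(\lambda)\le s\}$. Then $\vol(\D\cap\mathcal B)=\varphi(a^*)$, and $\varphi(s)<\varphi(a^*)$ exactly when $s<a^*$. For rational $s$, one can compute rationals decreasing to $\varphi(s)$, by covering the compact semialgebraic set with grid cubes.

By Theorem 1, one can also compute rationals decreasing to $\vol(\D\setminus\mathcal B)$. If $\vol(\D)$ were computable, subtraction would give rationals increasing to $\varphi(a^*)$. We could then list all rationals $s<a^*$, a contradiction.
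\end{proof}

\begin{proof}[Proof of Corollary 2]
Given a Turing machine, take the program that lists $0$ if the machine halts, and lists nothing otherwise. Apply Theorem 2, and compute a rational ball in $U$ around $\lambda(1/2)$. If the machine halts, then $a^*=0$ and the ball is disjoint from $\D$. Otherwise $a^*=1$ and the ball is contained in $\D$.
\end{proof}

\begin{proof}[Proof of Theorem 3]
Take the empty list, so that $U\subset\D$, and fix $\lambda\in U$. Carry out Steps 1--3 of the proof of Proposition 3 with a regular walk whose covector lies in $\mathcal E$, as provided by Lemma 4(iv). We obtain a trajectory with some finite number $s$ of jumps that satisfies \eqref{focus} with $o=0$. Let its last ascent extend beyond $t^*$. Since $\lambda$ is safe, $y\equiv0$ on it.

Choose an interval during the visit to $n$ on which $\xi\in[2n-1/2,\,2n-1/3]$. On that interval, add a small multiple of $u$ to every $w_j$. Since $\Psi_{2n-1}$ is invariant under translation of the copies along $u$, this shifts each $Y_j$ by $\sigma u$, for a small $\sigma>0$. Nothing else changes until $\Psi_{2n}$ becomes active.

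The shift raises $\Psi_{2n}-\Psi_{2n-1}$ by an amount in $[0,J\sigma|u|^2]$. By \eqref{gap} and \eqref{transversal}, for small $\sigma$ this difference first vanishes at a time $t'\in[t^*-4J\sigma|u|^2,\,t^*]$. At that time,
\[
u\cdot Y_j\ge\sigma|u|^2\big(1-4J|u|\delta\big)>0\qquad\text{for every }j.
\]
As in Step 4, $y$ then becomes positive. The argument of Lemma 7, applied on each interval of constant drift, turns this path into a jumping trajectory of the network. It has $s$ jumps, and its piecewise constant rate is arbitrarily close to $\lambda$. So RJF$(1/s)$ fails at $\lambda$.

Condition RJF$(\gamma)$ is open in $\lambda$, by its definition. Hence the sets $\{\lambda\in U:\text{RJF}(1/s)\text{ fails}\}$, for $s=1,2,\dots$, are relatively closed, and they cover $U$. By Baire's theorem one of them contains a ball. Take $\gamma=1/s$ for that set and apply \cite[Theorem 5.1]{ST21}.
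\end{proof}

\section{Discussion}

In the 3-queue system of \cite{MMT12}, delay stability is settled by comparing a simple function of the rates with a constant. The same is true on an open set of rates in our network, but the constant cannot be computed. Theorems 1 and 2 together describe what is possible in general for the distribution-free region. Instability has a finite certificate at almost every rate vector outside the region. On the other hand, any sound and mechanical method of certifying stability can be made to miss an open set.

The result has two limitations. First, the bound $\alpha_0(\lambda)$ that we obtain in Theorem 2(a) depends on the length of the computation, and may be very close to one. Theorem 2 does give the exact region in $U$ for a single family of distributions: Bernoulli arrivals at the light-tailed queues, and a tail asymptotic to a multiple of $1/(x\log^2x)$ at the heavy-tailed one. We make no claim of inapproximability when a tail index $\alpha>1$ is fixed in advance. Second, our networks are very large, and their schedules have no special structure. It would be interesting to know whether the region can be computed for input-queued switches, or when the schedules are the independent sets of a graph.

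Finally, Theorem 3 shows that allowing the rates to vary in time can change the answer on a set of positive volume. A characterization of delay stability under IID traffic with given tail indices, even one valid only at almost every rate vector, must therefore differ from the robust criterion.

\begin{thebibliography}{99}
\bibitem{AB01} E. Asarin and A. Bouajjani. Perturbed Turing machines and hybrid systems. In \emph{Proc. IEEE Symposium on Logic in Computer Science}, 2001.
\bibitem{BHHKP08} P. Bell, V. Halava, T. Harju, J. Karhum\"aki, and I. Potapov. Matrix equations and Hilbert's tenth problem. \emph{International Journal of Algebra and Computation}, 18, 2008.
\bibitem{B73} H. Br\'ezis. \emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}. North-Holland, 1973.
\bibitem{CBRZ19} B. Chen, J. Blanchet, C.-H. Rhee, and B. Zwart. Efficient rare-event simulation for multiple jump events in regularly varying random walks and compound Poisson processes. \emph{Mathematics of Operations Research}, 44, 2019.
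\bibitem{G02} D. Gamarnik. On deciding stability of constrained homogeneous random walks and queueing systems. \emph{Mathematics of Operations Research}, 27, 2002.
\bibitem{GK09} D. Gamarnik and D. Katz. On deciding stability of multiclass queueing networks under buffer priority scheduling policies. \emph{Annals of Applied Probability}, 19, 2009.
\bibitem{GK10} D. Gamarnik and D. Katz. Stability of Skorokhod problem is undecidable. arXiv:1007.1694.
\bibitem{H50} E. L. Hahn. Spin echoes. \emph{Physical Review}, 80, 1950.
\bibitem{MMT11} M. G. Markakis, E. Modiano, and J. N. Tsitsiklis. Max-Weight scheduling in queueing networks with heavy-tailed traffic. arXiv:1108.0370.
\bibitem{MMT12} M. G. Markakis, E. Modiano, and J. N. Tsitsiklis. Delay stability regions of the Max-Weight policy under heavy-tailed traffic. arXiv:1207.5746.
\bibitem{MMT18} M. G. Markakis, E. Modiano, and J. N. Tsitsiklis. Delay analysis of the Max-Weight policy under heavy-tailed traffic via fluid approximations. \emph{Mathematics of Operations Research}, 43, 2018.
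\bibitem{M93} Y. Matiyasevich. \emph{Hilbert's Tenth Problem}. MIT Press, 1993.
\bibitem{ST21} A. Sharifnassab and J. N. Tsitsiklis. Jumping fluid models and delay stability of Max-Weight dynamics under heavy-tailed traffic. arXiv:2111.07420.
\bibitem{STG20} A. Sharifnassab, J. N. Tsitsiklis, and S. J. Golestani. Fluctuation bounds for the Max-Weight policy, with applications to state space collapse. arXiv:1810.09180.
\bibitem{TE92} L. Tassiulas and A. Ephremides. Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks. \emph{IEEE Transactions on Automatic Control}, 37, 1992.
\bibitem{W26} R. Wydaeghe. The uncomputability of Gaussian network capacity. arXiv:2612.51166.
\end{thebibliography}

\end{document}
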